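# Last-Iterate Convergence of the Stochastic Arrow–Hurwicz Method under Compositional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Arrow–Hurwicz method is commonly run with a vanishing quadratic penalty on the multipliers. We determine when this penalty alone makes the iterates converge on convex programs whose objective and constraints are compositions of expectations. The program need not be smooth or strictly convex, and the algorithm uses no averaging, extrapolation or primal regularization. Let $\tau$ be the accumulated step size. If the penalty weight is $c/\tau$ with $c\ge2$, the primal and dual iterates converge almost surely to a saddle point. No other power of $\tau$ has this property. Faster decay leaves a permanent oscillation, which refutes a convergence theorem stated in earlier work. Slower decay lets the iterates drift along the solution set forever. For the last iterate we prove the rate $\mathcal O(t^{-1/4})$ with unbiased gradients, which is tight for the method, and $\mathcal O(t^{-1/7})$ with tracked compositional gradients. At an arbitrarily small loss in the exponent, all but finitely many iterates are almost surely feasible. The proofs rest on a new energy function that applies to general convex–concave games in which only one player is regularized.

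## I. Introduction

We study the convex program
$$
\begin{aligned}
F^\star=\min_{x\in\mathcal X}\quad &F(x):=\mathbb E_\zeta\big[f(\mathbb E_\xi[g(x;\xi)];\zeta)\big]\\
\text{s.t.}\quad &L_j(x):=\mathbb E_\psi\big[\ell_j(\mathbb E_\phi[h(x;\phi)];\psi)\big]\le0,\qquad 1\le j\le J,
\end{aligned}\tag{$\mathcal P$}
$$
where $\mathcal X\subset\mathbb R^n$ is compact and convex and the inner maps $g,h$ are vector valued. The distributions are accessible only through a stream of samples. Affine outer functions give ordinary stochastic programs with expectation constraints.

The simplest primal-dual method for $(\mathcal P)$ is that of Arrow and Hurwicz [2], which descends on the Lagrangian in $x$ and ascends in the multiplier $\lambda$. Without strict convexity its iterates can circle the solution indefinitely, so guarantees are normally given for their average. An online system, however, runs on the current iterate, and an average of unfair classifiers may be fair although none of them is.

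A widely used variant subtracts $\frac{\varepsilon}{2}\|\lambda\|^2$ from the Lagrangian [3]–[5]. We call $\varepsilon$ the *leak*. Thomdapu, Harshvardhan and Rajawat [1] combine a vanishing leak with the tracking scheme of [6] in their compositional stochastic saddle point algorithm (CSSPA). They give an $\mathcal O(T^{-1/4})$ bound for the averaged output, with zero constraint violation in expectation. They also state that the iterates themselves converge almost surely to a saddle point [1, Theorem 1].

That statement would remove the classical defect of the Arrow–Hurwicz method at no cost. It is false for the leak chosen in [1]. We show that it becomes true, for the same algorithm and assumptions, at exactly one polynomial rate of decay. The contributions are the following.

- With the leak $c/\tau$, $c\ge2$, the iterates converge almost surely to a saddle point (Theorem 1).
- The last iterate obeys dimension-free rates. With a suitable tightening, it is feasible from some time on along almost every path (Theorem 2).
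- Convergence to the solution *set* holds for all programs if and only if the leak is not summable. Among the leaks $c\tau^{-p}$, convergence to a *solution* holds for all programs only when $p=1$ (Theorem 3).
- In continuous time, regularizing one player of a convex–concave game gives an $\mathcal O(1/\tau)$ residual and a convergent trajectory (Theorem 4).

### A. Related Work

The analyses of the dual penalty in [3]–[5] concern averages or cumulative quantities. So does the $\mathcal O(T^{-1/2})$ rate of Yang, Zhang and Fang [7] for compositional constraints, which assumes convexity of each layer. The oscillations of the unregularized dynamics are described by Holding and Lestas [8].

Convergence of the iterates is known when *both* variables are regularized. See [9] for monotone flows, [10] for stochastic approximation and [11] for the Arrow–Hurwicz system. A two-sided weight of order $1/\tau$ is the anchoring that accelerates monotone flows [12]. These arguments rely on strong monotonicity of the regularized operator, which is absent here. Zheng, Li and So [13] obtain last-iterate guarantees for extragradient-type methods on smooth stochastic minimax problems.

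Results on one-sided regularization need additional structure. Abe et al. [14] treat bilinear games. Xu et al. [15] use smoothness and separated time scales to bound the best stationarity residual. The smoothing method of [16] maximizes exactly over the dual variable and adds momentum. We know of no valid proof that a vanishing dual penalty alone makes the Arrow–Hurwicz iterates converge on general convex programs, even without noise.

Several tools are borrowed. The time weights in our energy follow Su, Boyd and Candès [17]. Subtracting the energies of two solutions is the device used by Jang and Ryu [18] for Nesterov's method. We pass from the flow to the algorithm by the almost-orbit principle [19], and Lemma 3 adapts Brézis's regularizing estimate [20]. The drift in Theorem 3 is akin to the nonconvergent paths of Bolte and Pauwels [24].

Sec. II gives two examples. Sec. III presents the algorithm and the results, and Sec. IV concludes. All proofs are in the appendices.

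**Notation:** Norms are Euclidean for vectors and spectral for matrices. The projection onto $\mathcal X$ is $\Pi_{\mathcal X}$, and $[\cdot]_+$ is the positive part. We write $L=(L_j)_j$, $\ell=(\ell_j)_j$, $\bar g=\mathbb E g(\cdot;\xi)$ and $\bar h=\mathbb E h(\cdot;\phi)$. The solution set is $\mathcal X^\star$, and
$$\mathrm{Err}(x)=|F(x)-F^\star|+\|[L(x)]_+\|.$$

## II. Motivating Examples

### A. Randomized fair classification

Let $x$ be a probability vector over a finite pool of classifiers. The expected loss is linear in $x$. The risk difference between two groups is a difference of ratios of expectations, and it is also linear in $x$. When an optimal solution mixes several classifiers, the Lagrangian at an optimal multiplier is constant on the face that they span. That face generally contains unfair points, so minimizing the Lagrangian does not identify a solution.

### B. A scalar program

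The same difficulty appears in
$$\min\{-x:\ x\le0,\ x\in[-1,1]\},\tag{1}$$
whose only saddle point is $(0,1)$. Every $x$ minimizes the Lagrangian at $\lambda=1$. The last step in the proof of [1, Theorem 1] treats such minimizers as solutions, and this is where that proof fails.

Away from the boundary, the continuous-time dynamics for (1) reduce to $\ddot x+\varepsilon\dot x+x=\varepsilon$. The leak therefore acts as friction on $x$, although it appears only in the dual update. We will show that this transfer of friction takes place in every convex program.

## III. Saddle Point Method with a Critical Leak

### A. Algorithm

Given step sizes $\alpha_t>0$, put $\tau_t=1+\sum_{s<t}\alpha_s$. A leak is a nonincreasing, locally Lipschitz function $\varepsilon:[1,\infty)\to[0,\infty)$ that tends to zero. Write $\varepsilon_t=\varepsilon(\tau_t)$, and fix $\vartheta\ge0$.

**Algorithm 1.** Choose $x_1\in\mathcal X$, $\lambda_1\ge0$, $y_1$ and $w_1$. For $t\ge1$, draw $(\xi_t,\zeta_t,\phi_t,\psi_t)$ and set
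$$
\begin{aligned}
y_{t+1}&=(1-\beta_t)y_t+\beta_tg(x_t;\xi_t),\qquad w_{t+1}=(1-\beta_t)w_t+\beta_th(x_t;\phi_t),\\
\hat G^x_t&=\nabla g(x_t;\xi_t)\nabla f(y_{t+1};\zeta_t)+\textstyle\sum_j\lambda_{j,t}\nabla h(x_t;\phi_t)\nabla\ell_j(w_{t+1};\psi_t),\\
\hat G^\lambda_t&=-\ell(w_{t+1};\psi_t),\\
x_{t+1}&=\Pi_{\mathcal X}\{x_t-\alpha_t\hat G_t^x\},\qquad
\lambda_{t+1}=\big[\lambda_t-\alpha_t\hat G_t^\lambda-\alpha_t\varepsilon_t(\lambda_t-\vartheta\mathbf 1)\big]_+ .
\end{aligned}
$$

These are the CSSPA updates with augmentation parameter $\delta_t=\varepsilon_t/\alpha_t$ and tightening $\theta_t=\vartheta\varepsilon_t$. The output at time $t$ is $x_t$ itself. We denote by $\lambda^\circ$ the optimal multiplier nearest to $\vartheta\mathbf 1$.

### B. Assumptions

We use the assumptions of [1], written with a single constant $M$.

- **A1.** The samples are i.i.d. over $t$. Moreover $\xi_t$ is independent of $\zeta_t$, and $\phi_t$ is independent of $\psi_t$.
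- **A2.** The set $\mathcal X$ has diameter $D$, and $F$ and the $L_j$ are convex on it. Some $\tilde x\in\mathcal X$ satisfies $\max_jL_j(\tilde x)\le-\sigma_0<0$.
- **A3.** For $x\in\mathcal X$, we have $\mathbb E[\nabla g(x;\xi)\nabla f(\bar g(x);\zeta)]\in\partial F(x)$, and likewise for each $L_j$.
- **A4.** The maps $\bar g,\bar h$ are $M$-Lipschitz. The variances of $g,h$ and the second moments of $\nabla g,\nabla h$ are at most $M^2$.
- **A5.** The gradients $\nabla f(\cdot;\zeta)$ and $\nabla\ell_j(\cdot;\psi)$ are $M$-Lipschitz, with second moments at most $M^2$ at every point.
- **A6.** For $x\in\mathcal X$, we have $\mathbb E[\ell_j(\bar h(x);\psi)^2]\le M^2$.

It follows that $F$ and the $L_j$ are $M^2$-Lipschitz. Optimal multipliers exist and satisfy $\|\lambda^\star\|_1\le M^2D/\sigma_0$.

Throughout, A1–A6 hold, $\sum_t\alpha_t=\infty$, and we are in one of two cases.

- **(T)** *Tracking:* $\beta_t\in(0,1]$ and $\sum_t(\beta_t^2+\alpha_t^2/\beta_{t+1})<\infty$. The step-size conditions of [1, Theorem 1] imply this.
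- **(U)** *Unbiased gradients:* the outer functions are affine, $\beta_t\equiv1$ and $\sum_t\alpha_t^2<\infty$.

### C. Almost Sure Convergence

**Theorem 1 (Almost Sure Convergence).** *Let $\varepsilon(\tau)=c/\tau$ with $c\ge2$. Then, with probability one, $x_t$ converges to a point of $\mathcal X^\star$ and $\lambda_t\to\lambda^\circ$.*

The schedule involves no problem constant, and no bound on the multipliers is imposed.

### D. Rate of Convergence

Let $\alpha_t=\alpha_0t^{-a}$ with $1/2<a<1$. In case (T) let $\beta_t=t^{-b}$ with $1/2<b<2a-1$. Define the positive number
$$r_0=\begin{cases}\min\{a+b/2-1,\ 2a-b-1\}&\text{in case (T)},\\ a-1/2&\text{in case (U)}.\end{cases}$$

**Theorem 2 (Rate and Feasibility of the Last Iterate).** *Let $\varepsilon(\tau)=c/\tau$ with $c>2$.*

1. *For all $t$, $\ \mathbb E\,\mathrm{Err}(x_t)\le Ct^{-\min\{1-a,\,r_0\}}$. The constant depends only on $M,D,J,\sigma_0$, the algorithm's parameters and the initialization.*
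2. *If $r_0>1-a$, then almost surely $\mathrm{Err}(x_t)=\mathcal O(t^{a-1})$ and*
$$\limsup_{t\to\infty}\tau_tL_j(x_t)\le c(\lambda^\circ_j-\vartheta),\qquad1\le j\le J.$$
*In particular, if $\vartheta>M^2D/\sigma_0$, all but finitely many iterates are strictly feasible.*
3. *In case (U), the exponent in part 1 cannot be improved for any $a$.*

**Table I. Last-iterate guarantees.**

| Case | Best bound on $\mathbb E\,\mathrm{Err}(x_t)$ | Part 2 applies when |
|---|---|---|
| (U) | $\mathcal O(t^{-1/4})$ at $a=3/4$ | $a>3/4$ |
| (T) | $\mathcal O(t^{-1/7})$ at $a=6/7$, $b=4/7$ | $a>6/7$, $b=2a/3$ |

**Remark 1.** The weaker exponent in case (T) comes from the tracker. Suppose it is replaced by a multilevel estimator of the kind used in [23], at an expected cost of $\mathcal O(\log^2t)$ samples in iteration $t$. Then Theorem 1 and parts 1 and 2 of Theorem 2 hold for the general problem $(\mathcal P)$ with the step sizes and exponents of case (U). The last iterate thus reaches expected error $\epsilon$ with $\mathcal O(\epsilon^{-4}\log^2(1/\epsilon))$ expected samples. The verification follows Lemma 5.

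### E. Choice of the Leak

**Theorem 3 (Necessity).**

1. *If $\sum_t\alpha_t\varepsilon_t=\infty$, then $\operatorname{dist}(x_t,\mathcal X^\star)\to0$ and $\lambda_t\to\lambda^\circ$ almost surely.*
2. *If $\sum_t\alpha_t\varepsilon_t<\infty$, then on program (1) with Gaussian noise, $x_t$ converges to the solution with probability zero.*
3. *If $\varepsilon(\tau)=c\tau^{-p}$ with $c>0$ and $0<p<1$, there is a noise-free program in two variables, satisfying A1–A6, on which $x_t$ does not converge.*

Thus, for $c\ge2$ and $p>0$, the leak $c\tau^{-p}$ gives convergence to a solution on all programs if and only if $p=1$. The choice in [1, Theorem 1] has $\alpha_t\varepsilon_t=\mathcal O(\alpha_t^2/\beta_{t+1})$, so it falls under part 2.

### F. Continuous-Time Limit

The mechanism is not specific to Lagrangians. Let $\mathcal M\subset\mathbb R^J$ be closed and convex. Let $K$ be locally Lipschitz and convex–concave on $\mathcal Z=\mathcal X\times\mathcal M$. Assume that its saddle set $\mathcal X^\star\times\mathcal M^\star$ is nonempty, with value $K^\star$. For $z=(x,\lambda)$ define
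$$Az=\partial_xK(z)\times\partial_\lambda(-K)(z),\qquad Pz=(0,\lambda-\lambda^a),$$
where the subdifferentials are relative to $\mathcal X$ and $\mathcal M$, and $\lambda^a$ is a fixed anchor. Let $\lambda^\circ$ be the point of $\mathcal M^\star$ nearest to $\lambda^a$. A *trajectory* is a solution of
$$\dot z+Az+\varepsilon(\tau)Pz\ni0.\tag{2}$$
Algorithm 1 corresponds to $K=F+\langle\lambda,L\rangle$, $\mathcal M=\mathbb R^J_+$ and $\lambda^a=\vartheta\mathbf 1$.

**Theorem 4 (One-Sided Regularization).** *Every trajectory has the following properties.*

1. *If $\int^\infty\varepsilon=\infty$, then $\operatorname{dist}(x(\tau),\mathcal X^\star)\to0$ and $\lambda(\tau)\to\lambda^\circ$.*
2. *If $\varepsilon(\tau)=c/\tau$ with $c\ge2$, then $\operatorname{dist}(0,Az(\tau))=\mathcal O(1/\tau)$ and $z(\tau)$ converges to a saddle point.*

*The rate in part 2 can fail for every $c<2$.*

The idea is as follows. The leak dissipates only the dual kinetic energy $\|\dot\lambda\|^2$. However, $K$ decreases at a rate of at least $\|\dot x\|^2-\|\dot\lambda\|^2$, up to a term caused by the leak. Adding the right multiple of $K$ to the kinetic energy therefore shares the dissipation equally between the two players. For $\varepsilon=c/\tau$, all leftover terms are exact derivatives. For each saddle point $(x^\star,\lambda^\star)$, the energy
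$$\mathcal E=\tau^2\|\dot z\|^2+c\tau\big(K(z)-K^\star\big)+\frac c2\|x-x^\star\|^2-\Big(c+\frac{c^2}2\Big)\big(\|\lambda-\lambda^a\|^2-\|\lambda^\star-\lambda^a\|^2\big)\tag{3}$$
then satisfies
$$\dot{\mathcal E}\le-(c-2)\,\tau\|\dot z\|^2.\tag{4}$$

## IV. Conclusion

A leak of $c/\tau$ on the multipliers makes the stochastic Arrow–Hurwicz iterates converge on convex programs with compositional constraints, and no other power law does. The same schedule gives last-iterate rates and eventual pathwise feasibility.

The tightness in Theorem 2 concerns this method only, and averaged outputs can converge faster [7]. We have not determined whether the exponent $1/7$ is tight for the tracker, or whether convergence to a point persists for $0<c<2$.

## Appendix A: Preliminary Results

The operator $A$ is maximal monotone [21]. Its domain is $\mathcal Z$ because $K$ is locally Lipschitz. The perturbation in (2) is affine with a locally Lipschitz coefficient. Hence (2) has a unique locally Lipschitz solution on $[T,\infty)$ for every $T\ge1$ and $z(T)\in\mathcal Z$ [20, Ch. III]. By monotonicity, the distance between two trajectories never increases.

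Fix a trajectory and a saddle point $z^\star$. Put
$$v=\dot z,\quad\mu=\lambda-\lambda^a,\quad\mu^\star=\lambda^\star-\lambda^a,\quad\kappa=K(z)-K^\star,\quad\omega=\sup_{\tau\ge T}\|z-z^\star\|,\quad\rho=\omega+\|\mu^\star\|,$$
so that $\|\mu\|\le\rho$. Derivatives of expressions containing $\|v\|^2$ are taken in the sense of distributions. Pointwise statements about $v$ hold almost everywhere.

**Lemma 1.** *We have $\omega^2\le\max\{\|z(T)-z^\star\|^2,\ D^2+\|\mu^\star\|^2\}$ and $\|v\|\le\operatorname{dist}(0,Az(T))+2\rho\varepsilon(T)$. Moreover,*
$$(\|v\|^2)'\le-2\varepsilon\|\dot\lambda\|^2-2\varepsilon'\langle\mu,\dot\lambda\rangle,\tag{5}$$
$$\kappa'\le-\|\dot x\|^2+\|\dot\lambda\|^2+\varepsilon\langle\mu,\dot\lambda\rangle,\tag{6}$$
$$\tfrac12(\|x-x^\star\|^2)'\le-\kappa,\qquad|\kappa|\le\omega(\|v\|+\varepsilon\rho).\tag{7}$$

*Proof.* Since $0\in Az^\star$, monotonicity gives
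$$(\|z-z^\star\|^2)'\le-2\varepsilon\langle\mu,\lambda-\lambda^\star\rangle\le-\varepsilon\big(\|z-z^\star\|^2-D^2-\|\mu^\star\|^2\big),$$
which bounds $\omega$. In the same way, for $\bar z\in\mathcal Z$ and $q\in A\bar z$,
$$\|z(\tau)-\bar z\|\le\|z(T)-\bar z\|+(\tau-T)\big(\|q\|+\rho\varepsilon(T)\big).\tag{8}$$

Let the subscript $+$ denote evaluation at $\tau+u$, where $u>0$. Monotonicity gives
$$\tfrac12(\|z_+-z\|^2)'\le-\langle\varepsilon_+\mu_+-\varepsilon\mu,\ \mu_+-\mu\rangle.\tag{9}$$
Dividing by $u^2$ and letting $u\downarrow0$ yields (5), by dominated convergence. Inequality (9) also gives $\|z_+-z\|'\le\rho(\varepsilon-\varepsilon_+)$. Therefore $\|z_+-z\|\le\|z(T+u)-z(T)\|+u\rho\varepsilon(T)$. Applying (8) with $\bar z=z(T)$ bounds the speed.

Inclusion (2) says that, for all $(\bar x,\bar\lambda)\in\mathcal Z$,
$$K(x,\lambda)-K(\bar x,\lambda)\le-\langle\dot x,x-\bar x\rangle,\qquad K(x,\bar\lambda)-K(x,\lambda)\le\langle\dot\lambda+\varepsilon\mu,\bar\lambda-\lambda\rangle.\tag{10}$$
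Take $(\bar x,\bar\lambda)=z^\star$ and use $K(x^\star,\lambda)\le K^\star\le K(x,\lambda^\star)$ to get (7).

Finally, insert $K(x,\lambda_+)$ between $K(z_+)$ and $K(z)$. The first inequality of (10) at time $\tau+u$ and the second at time $\tau$ give
$$\kappa_+-\kappa\le-\langle\dot x_+,x_+-x\rangle+\langle\dot\lambda+\varepsilon\mu,\lambda_+-\lambda\rangle.$$
After division by $u$, both sides converge in $L^1_{\rm loc}$, and (6) follows. ∎

## Appendix B: Intermediate Results

We first analyze the flow. We then make its estimates stable under perturbation and compare it with the algorithm.

**Lemma 2.** *Let $\varepsilon=c/\tau$ with $c\ge2$, and put $\nu=(c-2)/4$. Then (4) holds. There is a constant $C_c$, depending only on $c$, such that*
$$\big|\mathcal E-\tau^2\|v\|^2\big|\le\tfrac12\tau^2\|v\|^2+C_c\omega\rho,\tag{11}$$
*and, for $T\le\sigma\le\tau$ outside a null set,*
$$\tau^2\|v(\tau)\|^2\le3(\sigma/\tau)^{2\nu}\sigma^2\|v(\sigma)\|^2+4C_c\omega\rho.\tag{12}$$

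*Proof.* By (5), (6) and the first part of (7),
$$
\begin{aligned}
(\tau^2\|v\|^2)'&\le2\tau\|v\|^2-2c\tau\|\dot\lambda\|^2+2c\langle\mu,\dot\lambda\rangle,\\
\big(c\tau\kappa+\tfrac c2\|x-x^\star\|^2\big)'&\le-c\tau\|\dot x\|^2+c\tau\|\dot\lambda\|^2+c^2\langle\mu,\dot\lambda\rangle.
\end{aligned}
$$
The last term of (3) has derivative $-(2c+c^2)\langle\mu,\dot\lambda\rangle$. Adding the three contributions gives (4).

The second part of (7) gives $c\tau|\kappa|\le c\omega\tau\|v\|+c^2\omega\rho$. Also $\omega^2\le\omega\rho$ and $\big|\|\mu\|^2-\|\mu^\star\|^2\big|\le2\omega\rho$. Young's inequality now gives (11).

By (11), $\tau^2\|v\|^2\ge\frac12(\mathcal E-C_c\omega\rho)$. Hence (4) shows that $\tau^{2\nu}(\mathcal E-C_c\omega\rho)$ is nonincreasing. Applying (11) at times $\sigma$ and $\tau$ gives (12). ∎

*Proof of Theorem 4.* In this proof, constants may depend on the trajectory. Put $H=\|v\|^2+\varepsilon\kappa-\frac12\varepsilon^2\|\mu\|^2$. Lemma 1 gives
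$$H'\le-\varepsilon\|v\|^2+C|\varepsilon'|(\|v\|+\varepsilon),\qquad\big|H-\|v\|^2\big|\le C\varepsilon(\|v\|+\varepsilon).\tag{13}$$
Since $v$ is bounded, $H'\le-\varepsilon H+C\varepsilon^2+C|\varepsilon'|$. Consequently
$$H(\tau)\le e^{-\int_\sigma^\tau\varepsilon}H(\sigma)+2C\varepsilon(\sigma).$$
Suppose $\int^\infty\varepsilon=\infty$. Letting $\tau\to\infty$ and then $\sigma\to\infty$ shows that $v\to0$ outside a null set. The trajectory is bounded and continuous, and $A$ has a closed graph. So all limit points are saddle points.

It follows that $\operatorname{dist}(x,\mathcal X^\star)\to0$ and $\liminf\langle\lambda^\circ-\lambda^a,\lambda-\lambda^\circ\rangle\ge0$. Let $V=\operatorname{dist}^2(z,\mathcal X^\star\times\{\lambda^\circ\})$. Monotonicity gives
$$V'\le-2\varepsilon\langle\mu,\lambda-\lambda^\circ\rangle\le-2\varepsilon\,(V-o(1)).$$
Hence $V\to0$, which proves part 1.

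In part 2, (12) gives $\|v\|=\mathcal O(1/\tau)$. The residual bound follows from (2), and it extends to all $\tau$ because the graph of $A$ is closed. By (4) and (11), the energy of every saddle point converges.

Let $x'$ and $x''$ be limit points of $x(\tau)$. Both lie in $\mathcal X^\star$. Subtracting the energies of $(x',\lambda^\circ)$ and $(x'',\lambda^\circ)$ shows that $\|x-x'\|^2-\|x-x''\|^2$ converges. Its limit equals both $-\|x'-x''\|^2$ and $\|x'-x''\|^2$. Thus $x'=x''$.

For the last claim take $K=x\lambda$ on $[-1,1]\times\mathbb R$, with $\lambda^a=0$ and $0<\|z(1)\|<1$. The norm $\|z\|$ is nonincreasing, and $\ddot x+(c/\tau)\dot x+x=0$. The standard asymptotics of this Bessel equation give $\|Az\|=\|z\|\asymp\tau^{-c/2}$. ∎

From now on $K$ is the Lagrangian. Since it may be nonsmooth, a small displacement can change the speed by a constant. We therefore use the $1$-Lipschitz residual
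$$R(z)=\min\{\|z-\bar z\|+\|q\|:\ \bar z\in\mathcal Z,\ q\in A\bar z\}.$$

**Lemma 3.** *Let $\varepsilon=c/\tau$ with $c>2$. There is $C_0$, depending only on $c,M,J$, such that*
$$\tau\|v(\tau)\|\le C_0(T/\tau)^\nu\big(TR(z(T))+\rho\big)+C_0\sqrt{\omega\rho}\qquad(\tau\ge T+1),\tag{14}$$
$$\tau R(z(\tau))\le C_0(T/\tau)^\nu\,TR(z(T))+C_0\rho\qquad(\tau\ge T).\tag{15}$$

*Proof.* Let $(\bar z,q)$ attain $R(z(T))$, and put $\gamma=R(z(T))+\rho\varepsilon(T)$. By (8), $\|z-\bar z\|\le\gamma$ on $I=[T,T+1]$. Define
$$\Gamma(\tau)=K(x,\bar\lambda)-K(\bar x,\lambda)-\langle q,z-\bar z\rangle.$$
We have $\Gamma\ge0$ because $q\in A\bar z$. By (10), $\Gamma\le-\frac12(\|z-\bar z\|^2)'+\gamma^2$ on $I$. Hence $\int_I\Gamma\le2\gamma^2$.

Let $M_L=\sqrt JM^2$, a Lipschitz constant of $L$. For $\tau\in I$, the functions $K(\cdot,\bar\lambda)-K(\cdot,\lambda(\tau))$ and $K(\bar x,\cdot)-K(x(\tau),\cdot)$ are $M_L\gamma$-Lipschitz. Apply (10) with the comparison point $z(\tau-u)$, divide by $u$, and let $u\downarrow0$. This gives
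$$\Gamma'\le-\|v\|^2+(2M_L+1)\gamma\|v\|\le-\tfrac12\|v\|^2+C\gamma^2.$$
Multiplying by $\tau-T$ and integrating by parts yields $\int_I(\tau-T)\|v\|^2\le C\gamma^2$. So $\|v(\sigma)\|\le C\gamma$ on a subset of $I$ of positive measure. Using such a $\sigma\le2T$ in (12) proves (14).

For $\tau\ge T+1$, (15) follows from $R(z)\le\|v\|+\varepsilon\rho$, from $\omega\le\rho$, and from the continuity of $R$. On $I$ it follows from $R(z)\le\|z-\bar z\|+\|q\|\le2\gamma$. ∎

**Lemma 4.** *For all $z=(x,\lambda)\in\mathcal Z$, $\ \mathrm{Err}(x)\le CR(z)$, where $C$ depends only on $M,D,J,\sigma_0$.*

*Proof.* Since $\mathrm{Err}$ is Lipschitz, it suffices to prove $\mathrm{Err}(\bar x)\le C\|q\|$ for $q=(q^x,q^\lambda)\in A\bar z$. The dual inclusion gives $L(\bar x)\le-q^\lambda$ and $\langle\bar\lambda,L(\bar x)+q^\lambda\rangle=0$. Hence $\|[L(\bar x)]_+\|\le\|q\|$ and $F(\bar x)-F^\star\ge-\|\lambda^\star\|\|q\|$. The primal inclusion then gives
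$$F(\bar x)-F(x')-\langle\bar\lambda,L(x')\rangle\le\|q\|(D+\|\bar\lambda\|),\qquad x'\in\mathcal X.$$
If $\|q\|\le\sigma_0/2$, the choice $x'=\tilde x$ bounds $\|\bar\lambda\|$ by a constant. The choice $x'\in\mathcal X^\star$ then gives $F(\bar x)-F^\star\le C\|q\|$. If $\|q\|>\sigma_0/2$, the same bound follows from $F(\bar x)-F^\star\le M^2D$. ∎

Write $z_t=(x_t,\lambda_t)$ and $\Lambda_t=1+\|\lambda_t\|$. Let $z^s(\cdot)$ be the trajectory with $z^s(\tau_s)=z_s$, and define
$$d_s=\sup_{t\ge s}\|z_t-z^s(\tau_t)\|.$$
By Lemma 1, the speed of $z^s$ and the norm of its dual component are at most $C\Lambda_s$.

In case (U) put $\eta_t=0$. In case (T) put
$$\eta_1=1,\qquad\eta_t^2=(1-\beta_t)\eta_{t-1}^2+\beta_t^2+\alpha_{t-1}^2/\beta_t.$$
Summing this recursion shows that $\eta_t$ is bounded and $\sum\beta_{t+1}\eta_t^2<\infty$. The Cauchy–Schwarz inequality then gives $\sum\alpha_t\eta_t<\infty$.

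**Lemma 5.** *For every leak, $\sup_t\mathbb E\Lambda_t^2<\infty$ and*
$$\mathbb Ed_s\le C\sum_{t\ge s}\alpha_t\eta_t+C\Big(\sum_{t\ge s}\alpha_t^2\Big)^{1/2}.$$
*In particular, almost surely $\sup_t\Lambda_t<\infty$ and $\liminf_sd_s=0$.*

*Proof.* *Step 1: the gradient error.* Let $\mathcal F_t$ be generated by the samples before time $t$, and write $\mathbb E_t$ for the conditional expectation. Put
$$e_t=(y_{t+1}-\bar g(x_t),\ w_{t+1}-\bar h(x_t)),\qquad m_t=\max_{i\le t}\mathbb E\Lambda_i^2.$$
In case (T), define $G_t$ like $\hat G_t$, with $\bar g(x_t),\bar h(x_t)$ in place of $y_{t+1},w_{t+1}$. In case (U), let $G_t=\hat G_t$. By A3, $\bar G_t:=\mathbb E_tG_t\in Az_t$. Set $W_t=G_t-\bar G_t$ and $B_t=\hat G_t-G_t$.

Assumptions A1 and A4–A6 give
$$\mathbb E_t\|G_t\|^2+\mathbb E_t\|\hat G^x_t\|^2\le C\Lambda_t^2,\qquad\mathbb E_t\|B^\lambda_t\|^2\le C\,\mathbb E_t\|e_t\|^2,$$
$$\|B_t^x\|\le C\Lambda_t\big(\|\nabla g(x_t;\xi_t)\|+\|\nabla h(x_t;\phi_t)\|\big)\|e_t\|.$$
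The first component of $e_t$ equals $(1-\beta_t)(y_t-\bar g(x_t))$ plus $\beta_t$ times a centered noise term, and the second component is analogous. As in [6], A4 and Young's inequality give
$$\mathbb E\|e_t\|^2\le(1-\beta_t)\mathbb E\|e_{t-1}\|^2+C\beta_t^{-1}\mathbb E\|x_t-x_{t-1}\|^2+C\beta_t^2.$$
Hence $\mathbb E\|e_t\|^2\le Cm_t\eta_t^2$ in case (T). In both cases there are therefore random variables $u_t\ge0$ with
$$\|B^x_t\|\le\Lambda_tu_t,\qquad\|B_t^\lambda\|\le u_t,\qquad\mathbb E(\mathbb E_tu_t)^2\le Cm_t\eta_t^2,\qquad\mathbb E\|\hat G_t\|^2\le Cm_t.\tag{16}$$

*Step 2: one iteration.* Put $\Delta_t=z_t-z^s(\tau_t)$, $\ \pi=z_{t+1}-z_t$ and $\pi'=z^s(\tau_{t+1})-z^s(\tau_t)$. Nonexpansiveness of the projection gives
$$\|\Delta_t+\pi\|^2\le\|\Delta_t\|^2-2\alpha_t\langle\hat G_t+\varepsilon_tPz_t,\Delta_t\rangle+\alpha_t^2\|\hat G_t+\varepsilon_tPz_t\|^2.$$
Monotonicity of $A+\varepsilon(\tau)P$ gives
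$$\|\Delta_t-\pi'\|^2\le\|\Delta_t\|^2+2\int_{\tau_t}^{\tau_{t+1}}\langle\bar G_t+\varepsilon(\tau)Pz_t,\ z_t-z^s(\tau)\rangle\,d\tau.$$
We also have the identity
$$\|\Delta_{t+1}\|^2=\|\Delta_t+\pi\|^2+\|\Delta_t-\pi'\|^2-\|\Delta_t\|^2-2\langle\pi,\pi'\rangle.$$
Since $\Lambda_t\le C\Lambda_s+\|\Delta_t\|$ and $\|\Delta^x_t\|\le D$, (16) gives $|\langle B_t,\Delta_t\rangle|\le C\Lambda_su_t\|\Delta_t\|$. Combining these facts with the speed bound yields
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\alpha_t\langle W_t,\Delta_t\rangle+C\alpha_t\Lambda_sU_t\|\Delta_t\|+C\alpha_t^2Q_t^2,\tag{17}$$
where $U_t=u_t+(\varepsilon_t-\varepsilon_{t+1})\Lambda_t$ and $Q_t=\|\hat G_t\|+\Lambda_t+\Lambda_s$.

*Step 3: second moments.* The trajectory $z^1$ is deterministic and bounded. Taking expectations in (17) with $s=1$ and summing gives
$$m_{t+1}\le C+C\sum_{i\le t}\big(\alpha_i\eta_i+\alpha_i(\varepsilon_i-\varepsilon_{i+1})+\alpha_i^2\big)m_i.$$
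The coefficients are summable, so $m_t$ is bounded by Gronwall's inequality.

*Step 4: the supremum.* Fix $s$ and a finite horizon. Let $d$ be the maximum of $\|\Delta_t\|$ up to that horizon. Let $S^*$ be the maximum absolute partial sum of $\alpha_t\langle W_t,\Delta_t\rangle$ over the same range. Summing (17) and solving the resulting quadratic inequality gives
$$d\le C\sqrt{S^*}+C\Lambda_s\sum_{t\ge s}\alpha_tU_t+C\Big(\sum_{t\ge s}\alpha_t^2Q_t^2\Big)^{1/2}.$$
Lenglart's inequality [22] states that $\mathbb E\sup|S|^{1/2}\le3\,\mathbb E\langle S\rangle^{1/4}$ for a locally square-integrable martingale $S$ started at zero. Here the predictable variation satisfies $\langle S\rangle\le Cd^2\sum_{t\ge s}\alpha_t^2\Lambda_t^2$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{S^*}\le C(\mathbb Ed)^{1/2}\Big(\sum_{t\ge s}\alpha_t^2\Big)^{1/4}.$$
Moreover $\mathbb E[\Lambda_sU_t]\le C(\eta_t+\varepsilon_t-\varepsilon_{t+1})$, and $\sum_{t\ge s}\alpha_t(\varepsilon_t-\varepsilon_{t+1})\le\varepsilon_1\sup_{t\ge s}\alpha_t$. Solve for the finite quantity $\mathbb Ed$ and let the horizon grow. This proves the bound on $\mathbb Ed_s$. The last assertions follow from $d_1<\infty$ and Fatou's lemma. ∎

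*Verification of Remark 1.* Define $G^{(i)}$ like $\hat G_t$, but replace the trackers by the means of the first $2^i$ terms of a fresh stream of inner evaluations at $x_t$. By A4 and A5, its conditional mean-square distance from the version using $\bar g(x_t),\bar h(x_t)$ is at most $C\Lambda_t^22^{-i}$ in the primal component and $C2^{-i}$ in the dual component.

Let $k=\lceil2\log_2(t+1)\rceil$, and draw $I\ge1$ with $\mathbb P(I=i)=2^{-i}$. The estimator
$$G^{(0)}+2^I\big(G^{(I)}-G^{(I-1)}\big)\mathbf 1\{I\le k\}$$
has conditional mean $\mathbb E_tG^{(k)}$, second moment $\mathcal O(k\Lambda_t^2)$ and expected cost $\mathcal O(k)$. Let $\hat G_t$ be the average of $k$ independent copies, $B_t$ its conditional bias, and $G_t=\hat G_t-B_t$. Then $\mathbb E_t\|G_t\|^2\le C\Lambda_t^2$, and (16) holds with $\eta_t=1/t$. Steps 2–4 apply unchanged. Since $\sum_{t\ge s}\alpha_t/t\le2(\sum_{t\ge s}\alpha_t^2)^{1/2}$, Lemma 5 holds as in case (U). The proofs of Theorem 1 and of parts 1 and 2 of Theorem 2 use the algorithm only through that lemma. ∎

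## Appendix C: Proof of Theorem 1

By Theorem 4, each trajectory $z^s$ converges to a point of $\mathcal X^\star\times\{\lambda^\circ\}$. All limit points of the bounded sequence $(z_t)$ lie within $d_s$ of that point. Almost surely $\liminf_sd_s=0$. So the set of limit points has diameter zero and lies in the closed set $\mathcal X^\star\times\{\lambda^\circ\}$. ∎

## Appendix D: Proof of Theorem 2

*Part 1.* In case (T), induction on the defining recursion gives $\eta_t^2\le C(t^{-b}+t^{2b-2a})$, because $b<1$. Hence Lemma 5 gives $\mathbb Ed_s\le Cs^{-r_0}$ in both cases. Since $R$ is $1$-Lipschitz, (15) applied to $z^s$ yields
$$\tau_tR(z_t)\le C_0(\tau_s/\tau_t)^\nu\,\tau_sR(z_s)+C\Lambda_s+\tau_td_s,\qquad t\ge s.\tag{18}$$

Choose an integer $N\ge2$ with $C_0N^{-(1-a)\nu}\le1/4$. Put $s_k=N^k$ and $Y_k=\tau_{s_k}R(z_{s_k})$. As $\tau_t\sim\alpha_0t^{1-a}/(1-a)$, for all large $k$ we have
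$$Y_{k+1}\le\tfrac12Y_k+C\Lambda_{s_k}+\tau_{s_{k+1}}d_{s_k}.\tag{19}$$
The finitely many earlier terms are controlled by $R(z_t)\le C\Lambda_t$. Thus $\mathbb EY_k\le Cs_k^{\max\{0,\,1-a-r_0\}}$. Inequality (18) extends this bound to $s_k\le t<s_{k+1}$, and Lemma 4 completes the proof.

*Part 2.* If $r_0>1-a$, then $\sum_k\tau_{s_k}\mathbb Ed_{s_k}<\infty$, so $\tau_{s_k}d_{s_k}\to0$ almost surely. Fix a path on which this holds and on which $z_t$ converges to a saddle point $z_\infty$. By (19) and (18), $Y_k$ and $\tau_tR(z_t)$ are bounded. Lemma 4 gives the claimed pathwise rate.

Now apply (14) to $z^{s_k}$ with $z^\star=z_\infty$. The corresponding radius satisfies
$$\omega\le d_{s_k}+\sup_{t\ge s_k}\|z_t-z_\infty\|+C\Lambda_{s_k}\alpha_{s_k}\longrightarrow0.$$
Fix an integer $i\ge1$. As $k\to\infty$, uniformly for $\tau\ge\tau_{s_{k+i}}$,
$$\tau\|\dot z^{s_k}(\tau)\|\le C'N^{-i(1-a)\nu}+o(1),$$
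where $C'$ depends on the path but not on $i$.

The dual part of (2) implies $L_j(x)\le\dot\lambda_j+\varepsilon(\lambda_j-\vartheta)$. Therefore
$$\tau L_j(x^{s_k}(\tau))\le c(\lambda_j^\circ-\vartheta)+C'N^{-i(1-a)\nu}+o(1),$$
and by continuity this holds at every such $\tau$. For $s_{k+i}\le t<s_{k+i+1}$, replacing $x^{s_k}(\tau_t)$ by $x_t$ costs at most $M^2\tau_td_{s_k}=o(1)$. Let $k\to\infty$ and then $i\to\infty$.

*Part 3.* Encode (1) by
$$g(x)=h(x)=x,\qquad f(y;\zeta)=(\zeta-1)y,\qquad\ell(w;\psi)=w+\psi,\tag{20}$$
with independent standard normal $\zeta,\psi$. By Theorem 1, $z_t\to(0,1)$. So the probability that a projection acts between times $t/2$ and $t$ tends to zero.

Without projections, the recursion is affine. Its noise is $\alpha_i(-\zeta_i,\psi_i)$ and its matrix is
$$\Phi_i=\begin{pmatrix}1&-\alpha_i\\ \alpha_i&1-\alpha_i\varepsilon_i\end{pmatrix}.$$
For large $i$, the least singular value of $\Phi_i$ is at least $1-\alpha_i\varepsilon_i$, as its symmetric part shows. Also $\sum_{t/2\le i<t}\alpha_i\varepsilon_i=\mathcal O(1)$. Given $\mathcal F_{\lceil t/2\rceil}$, the unprojected value of $x_t$ is therefore Gaussian with variance $\Omega(t^{1-2a})$. Hence $\mathbb E\,\mathrm{Err}(x_t)\ge\mathbb E|x_t|=\Omega(t^{1/2-a})$.

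For the other exponent, fix $t$ and take $F(x)=x/(2\tau_t)$ and $L\equiv-1$ on $[-1,1]$, with $x_1=0$. These programs satisfy A1–A6 with common constants. Here $x_t\ge-1/2$, so $\mathrm{Err}(x_t)\ge1/(4\tau_t)=\Omega(t^{a-1})$. ∎

## Appendix E: Proof of Theorem 3

*Part 1.* The partial sums of $\sum\alpha_t\varepsilon_t$ differ from the corresponding integrals of $\varepsilon$ by at most $\sum\alpha_t(\varepsilon_t-\varepsilon_{t+1})<\infty$. So part 1 of Theorem 4 applies to every $z^s$. It gives $\limsup_t\operatorname{dist}(z_t,\mathcal X^\star\times\{\lambda^\circ\})\le d_s$ for all $s$, and Lemma 5 finishes the proof.

*Part 2.* Use the instance (20). We first show that $x_t\to0$ forces $\lambda_t\to1$, almost surely. Take indices $s\to\infty$ with $d_s\to0$. If $x_t\to0$, then $\sup_\tau|x^s(\tau)|\to0$, since the speeds are bounded and $\alpha_t\to0$. Hence $\dot x^s=1-\lambda^s$ for large $s$, and
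$$|\dot\lambda^s|\le|x^s|+\varepsilon|\lambda^s-\vartheta|\to0$$
uniformly in $\tau$. Integrating $\dot x^s$ over unit intervals gives $\sup_\tau|\lambda^s(\tau)-1|\to0$. Thus $\lambda_t\to1$.

If $z_t\to(0,1)$, then from every sufficiently large time $s$ the algorithm agrees with its unprojected affine recursion. It remains to show that, for each large fixed $s$, this recursion converges to $(0,1)$ with probability zero.

Change $\zeta_s$ and keep all other samples fixed. Let $\chi_t=(\chi^x_t,\chi_t^\lambda)$ and $\varsigma_t$ be the resulting changes in $z_t$ and $w_{t+1}-x_t$. Scale them so that $\chi_{s+1}=(1,0)$. Then $|\varsigma_{s+1}|\le1$, and
$$\chi_{t+1}=\Phi_t\chi_t+(0,\alpha_t\varsigma_t),\qquad\varsigma_{t+1}=(1-\beta_{t+1})(\varsigma_t+\alpha_t\chi^\lambda_t).$$
In particular,
$$\big|\|\chi_{t+1}\|-\|\chi_t\|\big|\le(\alpha_t^2+\alpha_t\varepsilon_t)\|\chi_t\|+\alpha_t|\varsigma_t|.\tag{21}$$

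In case (U), $\varsigma_t=0$. In case (T), put $o_s=\sum_{t>s}\alpha_t^2/\beta_{t+1}$. As long as $\|\chi_t\|\le2$, we have $\varsigma_{t+1}^2\le(1-\beta_{t+1})\varsigma_t^2+4\alpha_t^2/\beta_{t+1}$. Over that range,
$$\sum\beta_{t+1}\varsigma_t^2\le1+4o_s,\qquad\sum\alpha_t|\varsigma_t|\le\sqrt{o_s(1+4o_s)}.$$
Since $\sum\alpha_t\varepsilon_t<\infty$, induction with (21) gives $1/2\le\|\chi_t\|\le2$ for all $t>s$, once $s$ is large.

Given all other samples, at most one value of $\zeta_s$ therefore produces convergence to $(0,1)$. That value has probability zero.

*Part 3.* We begin with two estimates that hold for every trajectory, with constants depending on the trajectory. Since $|\varepsilon'|=o(\varepsilon^2)$, (13) gives
$$H'\le-\tfrac\varepsilon2\|v\|^2+C\varepsilon|\varepsilon'|,\qquad\tfrac12\|v\|^2-C\varepsilon^2\le H\le2\|v\|^2+C\varepsilon^2.$$
Hence $(H/\varepsilon^2)'\le-(\varepsilon/4-2p/\tau)H/\varepsilon^2+C\varepsilon$. As $\tau\varepsilon\to\infty$, it follows that $|H|=\mathcal O(\varepsilon^2)$. Integrating the first inequality then gives
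$$\|v\|=\mathcal O(\varepsilon),\qquad\int_T^{2T}\|v\|^2=\mathcal O(\varepsilon(T)).\tag{22}$$

Choose $T_k\to\infty$ so that $h_k=\varepsilon(T_k)/24$ satisfies $h_k<h_{k-1}/48$ and $4^{-k}h_kT_k\ge k$. On $\mathcal X=[-1,1]^2$, with coordinates $x^{(1)},x^{(2)}$, define
$$\Psi(x)=\sup_{k\ge1}4^{-k}\Big[x^{(2)}-h_k\big(2+(-1)^kx^{(1)}\big)\Big]_+,\qquad F=\Psi-(1+\vartheta)x^{(2)},\qquad L=x^{(2)}.$$
These functions are convex and Lipschitz. With identity outer functions, A1–A6 hold.

The function $\Psi$ vanishes for $x^{(2)}\le0$ and is $o(x^{(2)})$ as $x^{(2)}\downarrow0$. So $\mathcal X^\star=[-1,1]\times\{0\}$, and the only optimal multiplier is $1+\vartheta$. By Theorem 4, $\mu\to1$ on every trajectory. Eventually $x^{(2)}=\dot\lambda+\varepsilon\mu$, which is $\mathcal O(\varepsilon)$ by (22).

Call $\tau\in[T_k,2T_k]$ *good* if $|\dot\lambda(\tau)|\le3h_k$. By (22), the other times in this interval have measure $\mathcal O(1/h_k)$.

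For large $k$, a good time has $6h_k\le x^{(2)}\le48h_k$. The terms of $\Psi$ with index below $k$ then vanish. The $k$-th term is at least $4^{-k}x^{(2)}/2$, so it exceeds all later ones. Thus $\Psi(\cdot,x^{(2)})$ is affine with slope $-(-1)^k4^{-k}h_k$. At any time, $\Psi(\cdot,x^{(2)})$ is $|x^{(2)}|$-Lipschitz, because only terms with $h_i<x^{(2)}$ can be nonzero.

Suppose that $(-1)^kx^{(1)}<1$ throughout $[T_k,2T_k]$. Apply (10) to a small displacement of $x^{(1)}$ in the direction $(-1)^k$. It shows that $(-1)^k\dot x^{(1)}\ge4^{-k}h_k$ at good times, and $(-1)^k\dot x^{(1)}\ge-Ch_k$ at the others. Integration gives
$$2\ge4^{-k}h_kT_k-\mathcal O(1)\ge k-\mathcal O(1),$$
which fails for large $k$.

Every trajectory therefore reaches both $x^{(1)}=1$ and $x^{(1)}=-1$ at arbitrarily late times. The speeds are bounded, $\alpha_t\to0$, and $\liminf_sd_s=0$. Consequently $\limsup_tx_t^{(1)}=1$ and $\liminf_tx^{(1)}_t=-1$. ∎
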